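# Critical cost ratios for the variance of the asymmetric loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifting a prediction so as to minimize the expected asymmetric linear loss is known to lower the variance of the loss when the error is symmetric and unimodal. We ask how asymmetric the loss must be for this to remain true without these assumptions, and find sharp thresholds for the ratio of the two unit costs. The threshold is $2.691\ldots$ for log-concave errors with mean zero, and $3$ for arbitrary errors with mean and median zero. We also find the thresholds for classes of heavy-tailed errors and, when the error is symmetric, for the reduction of every convex measure of dispersion. Finally, we determine all unimodal errors taking both signs for which the variance is lowered at every cost ratio.

## 1. Introduction

Let $\hat y$ be a prediction of $y$, and regard the error $\hat y-y$ as a random variable $Z$ with finite variance. For $k_1,k_2>0$, consider the loss
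$$L(z):=k_1z^++k_2z^-,\qquad z^\pm:=\max\{\pm z,0\}.$$
Let $C$ be a minimizer of $c\mapsto \mathrm E[L(Z+c)]$. Yamaguchi, Yamaguchi, and Nishii [10] proved that
$$\mathrm V[L(Z+C)]\le \mathrm V[L(Z)] \tag{V}$$
when $Z$ is a centered generalized Gaussian variable. Yamaguchi, Yamaguchi, and Hori [9] extended (V) to every symmetric density that is non-increasing on $[0,\infty)$. This is the most general earlier result that we know.

Neither result depends on the *cost ratio*
$$\kappa:=\max\{k_1/k_2,\ k_2/k_1\}.$$
For skewed or multimodal errors, however, (V) can fail. A user of a prediction usually knows $\kappa$ much better than the shape of the error distribution. We therefore ask whether a large cost ratio can replace the assumptions on the shape, and how large it must be. To our knowledge, this question has not been studied.

We say that a class of errors has *critical ratio* $\kappa^*$ for an inequality if, for $k_1\ne k_2$, the following are equivalent:

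- the inequality holds for every $Z$ in the class and every minimizer $C$;
- $\kappa\ge\kappa^*$.

We first remove symmetry.

**Theorem 1.** *The errors with a log-concave density and mean zero have critical ratio $q/(1-q)=2.691\ldots$ for* (V), *where $q$ is the unique root in $(1/2,1)$ of*
$$3q^2-2q^2\log q-\Big(2+\frac4e\Big)q+\frac2e-\frac1{e^2}=0.$$
*With median zero in place of mean zero, the critical ratio is $q/(1-q)=3.876\ldots$, where $q$ is the unique root in $(1/2,1)$ of*
$$3q^2-2q^2\log q-(3+\log2)q+\frac34=0.$$

The exponential distribution is extremal in both cases. Theorem 8 below gives the critical ratios of a one-parameter family of classes, which includes multimodal and heavy-tailed errors.

Next, we remove unimodality. Here we can treat all convex functions of the loss.

**Theorem 2.** *For the class of all errors symmetric about zero, the critical ratios are as follows.*

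1. *For the inequality*
$$\mathrm E[\varphi(L(Z+C))]\le \mathrm E[\varphi(L(Z))]\quad\text{for all non-decreasing convex }\varphi,$$
*it is $\kappa_1:=(5+\sqrt{17})/4=2.280\ldots$.*
2. *For* (V), *it is $3$. The larger class of errors having zero as mean and as a median also has critical ratio $3$.*
3. *For the inequality*
$$\mathrm E\big[\varphi\big(L(Z+C)-\mathrm E[L(Z+C)]\big)\big]\le \mathrm E\big[\varphi\big(L(Z)-\mathrm E[L(Z)]\big)\big]\quad\text{for all convex }\varphi,$$
*it is the largest root $\kappa_3=3.304\ldots$ of $8\kappa^3-33\kappa^2+22\kappa-1$.*

Thus, for $\kappa\ge\kappa_3$ and a symmetric error, the correction increases no absolute central moment of the loss of order at least one.

Finally, we identify the exact condition that takes the place of symmetry in [9].

**Theorem 3.** *Let $Z$ have a unimodal density, with $0<\mathrm P(Z>0)<1$. Then* (V) *holds for all $k_1,k_2>0$ if and only if*
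$$\mathrm P(Z<0)^2\,\mathrm E[Z^+]=\mathrm P(Z>0)^2\,\mathrm E[Z^-].$$
*In this case, the inequality is strict whenever $C\neq0$.*

**Corollary 4.** *An error with a unimodal density and mean zero satisfies* (V) *for all $k_1,k_2>0$ if and only if its median is zero.*

Section 2 fixes the notation, and Section 3 states formulas for the change in the variance. Section 4 proves the results on (V), and Section 5 proves parts (1) and (3) of Theorem 2. The auxiliary inequalities are proved in Section 6. The calculations are collected in Section 7.

## 2. Problem statement

We normalize $k_1+k_2=1$ and put
$$X:=-Z,\qquad \tau:=k_1,\qquad \ell(x):=(1-\tau)x^++\tau x^-.$$
Then $L(Z+c)=\ell(X-c)$. The minimizers of the expected loss are quantiles (see, e.g., [5]): they are the numbers $C$ with
$$\mathrm P(X>C)\le\tau\le \mathrm P(X\ge C). \tag{1}$$

Our classes are invariant under $Z\mapsto-Z$, which exchanges the roles of $k_1$ and $k_2$. When determining a critical ratio, we may therefore assume
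$$\tau<\frac12,\qquad \kappa=\frac{1-\tau}{\tau}.$$

Let $F$ be the distribution function of $X$, and let $J:=\{c: 0<F(c)<1\}$. We write
$$a(c):=\mathrm E[(X-c)^+],\qquad b(c):=\mathrm E[(c-X)^+],\qquad D(c):=\mathrm V[\ell(X)]-\mathrm V[\ell(X-c)].$$
Inequality (V) says that $D(C)\ge0$.

## 3. Variance of the loss

For $c\ge0$, put $W:=\min\{X^+,c\}$ and $m:=\mathrm E[W]$.

**Lemma 5.** *Let $0<\tau<1$. For $c\ge0$,*
$$D(c)=(1-2\tau)\mathrm V[W]+2(1-\tau)a(c)(c-m)-2\tau b(0)m. \tag{2}$$
*If moreover $\mathrm E[X]=0$, then*
$$D(c)=(1-2\tau)\mathrm E[W^2]-m^2+2a(c)\{(1-\tau)c-m\}. \tag{3}$$
*If $F$ is continuous, then for all real $c$,*
$$D'(c)=2\{(1-\tau)F(c)a(c)-\tau(1-F(c))b(c)\}. \tag{4}$$

The proof is in Section 7.1. The following example shows that unimodality and mean zero alone give no finite critical ratio.

**Example 6.** Let $X$ be uniform on $[1,1+\varepsilon]$ with probability $1-\varepsilon$ and uniform on $[-r,1]$ with probability $\varepsilon$, where $r$ is chosen so that $\mathrm E[X]=0$. Fix $\tau$. For small $\varepsilon$, the density is unimodal and $C\in[1,1+\varepsilon]$. Take $c=C$ and let $\varepsilon\to0$. Then $m\to1$, $\mathrm E[W^2]\to1$, and $a(C)\to0$. By (3), $D(C)\to-2\tau<0$.

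## 4. Inequalities for the variance of the loss

### 4.1. Log-concave and heavy-tailed errors

For $-1/2<s<1$, let
$$h_s(u):=\frac{u^s-1}{s},\qquad p_s:=(1+s)^{-1/s},$$
with $h_0(u):=\log u$ and $p_0:=1/e$. The number $p_s$ increases with $s$ and is less than $1/2$.

Let $\mathcal P_s$ be the class of distributions with finite variance and continuous $F$ such that $h_s(F)$ and $h_s(1-F)$ are concave on $J$. This shape constraint was introduced in [2] for $s=0$ and extended to other $s$ by Laha, Miao, and Wellner [6]. Every distribution with a log-concave density belongs to $\mathcal P_0$ [2].

Let $U$ be uniform on $(0,1)$. For $p\in\{p_s,1/2\}$, put
$$X_0:=h_s(U)-h_s(p).$$
Since $\mathrm E[h_s(U)]=-1/(s+1)=h_s(p_s)$, this variable has mean zero when $p=p_s$. It has median zero when $p=1/2$. Up to location and scale, $-X_0$ is exponential for $s=0$ and Pareto for $s<0$.

The distribution function $F_0$ of $X_0$ belongs to $\mathcal P_s$. Indeed, $h_s(F_0)$ is affine, and $h_s(1-F_0)$ has the decreasing derivative $-\{F_0/(1-F_0)\}^{1-s}$.

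Write $q:=1-\tau$. By (1), the minimizer for $X_0$ is $C_0=h_s(q)-h_s(p)$. A subscript $0$ will indicate quantities formed from $X_0$. Define
$$G_s(u,q):=\frac{2(1-2q)u^{2s+1}}{(s+1)(2s+1)}-\frac{u^{2s+2}}{(s+1)^2}+\frac{2qu^{s+1}}{s+1}\Big(h_s(u)+\frac1{s+1}\Big),$$
$$\Delta(q):=G_s(p,q)-G_s(q,q).$$

**Lemma 7.** *We have $D_0(C_0)=\Delta(q)$. The function $\Delta$ has a unique zero $q_{s,p}$ in $(p,1)$. It is negative on $(p,q_{s,p})$ and positive on $(q_{s,p},1)$. Moreover, $q_{s,p}>1-p$.*

**Theorem 8.** *Let $-1/2<s<1$. The errors in $\mathcal P_s$ with mean zero have critical ratio $q_{s,p}/(1-q_{s,p})$ for* (V), *where $p=p_s$. For median zero, the same holds with $p=1/2$.*

The proof rests on the next lemma. It says that skewing the error in the direction of the correction preserves (V). The comparison of skewness by convex transformations is due to van Zwet [8].

**Lemma 9.** *Let $\tau\le1/2$. Let $X_0$ be any random variable with values in an open interval $I\ni0$, and let $c_0>0$ satisfy $\mathrm P(X_0>c_0)>0$. Let $\psi:I\to\mathbb R$ be increasing and convex, and put $X:=\psi(X_0)$ and $c:=\psi(c_0)$. Suppose that $X$ and $X_0$ have finite variance, that $c>0$, and that either*

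- (a) *$\psi(0)=0$, or*
- (b) *$\mathrm E[X]=\mathrm E[X_0]=0$ and $\mathrm P(X_0>0)\le1-\tau$.*

*Then*
$$\frac{D(c)}{m^2}\ge\frac{D_0(c_0)}{m_0^2}.$$

Lemmas 7 and 9 are proved in Sections 7.2 and 6.1, respectively.

*Proof of Theorems 8 and 1.* If $1/2<q<q_{s,p}$, then $X_0$ violates (V), by Lemma 7.

Let $q\ge q_{s,p}$, and let $X$ belong to the class. The function $h_s(F)-h_s(p)$ is concave and non-decreasing, and maps $J$ onto the open interval $I:=h_s((0,1))-h_s(p)$. Since it does not attain its supremum, it is strictly increasing. Its inverse $\psi$ is increasing and convex, and $\psi(X_0)=F^{-1}(U)$ has the law of $X$. The unique minimizer for $X$ is $C=\psi(C_0)$. Also, $C_0>0$ because $q>p$.

In the median case, $\psi(0)=0$. Hence $C>0$, and (a) holds.

In the mean case, Jensen's inequality gives $\psi(0)\le \mathrm E[\psi(X_0)]=0$. Thus $F(0)\ge p$, a bound of Grünbaum's type [3]. The same bound for $-X$, together with Lemma 7, gives
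$$F(0)\le1-p<q.$$
Hence $C>0$. Since $\mathrm P(X_0>0)=1-p<q$, condition (b) holds.

In either case, Lemmas 7 and 9 give $D(C)\ge0$. This proves Theorem 8.

For $s=0$, the extremal variable $X_0$ has a log-concave density. The log-concave errors therefore have the same critical ratios as $\mathcal P_0$. Substituting $p=1/e$ and $p=1/2$ into $\Delta$, with
$$G_0(u,q)=2u-u^2-2qu+2qu\log u,$$
gives the equations in Theorem 1. ∎

### 4.2. Errors with mean and median zero

*Proof of Theorem 2 (2).* Let $\kappa\ge3$, that is, $\tau\le1/4$. Since $\mathrm P(X\ge0)\ge1/2$, (1) gives $C\ge0$. Take $c=C$. As $\mathrm P(W>0)\le1/2$, we have $m\le C/2$, and the Cauchy–Schwarz inequality gives $m^2\le \mathrm E[W^2]/2$. By (3),
$$D(C)\ge\Big(\frac12-2\tau\Big)\mathrm E[W^2]+(1-2\tau)\,C\,a(C)\ge0.$$

Conversely, let $1/4<\tau<1/2$, and let $X=\pm1$ with equal probabilities. Then $C=1$ and $D(1)=(1/2-\tau)^2-\tau^2=1/4-\tau<0$. ∎

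### 4.3. Unimodal errors

In this subsection, $\tau$ ranges over $(0,1)$. Put
$$H:=F^2a-(1-F)^2b.$$
The condition in Theorem 3 is $H(0)=0$.

**Lemma 10.** *Let $X$ have a unimodal density. If $c<c'$ are points of $J$ and $H(c)\ge0$, then $H(c')\ge0$.*

This is a form of Jewitt's lemma [4] (see also [1]), according to which $\mathrm E[X\mid X>c]-\mathrm E[X\mid X<c]$ is quasi-convex in $c$. A proof is included in Section 6.2.

*Proof of Theorem 3.* The density is positive on $J$. Hence $C$ is the unique point of $J$ with $F(C)=1-\tau$.

Suppose that $H(0)=0$. This condition is invariant under reflection, so we may assume $C>0$. For $0\le c<C$, we have $1-\tau>F(c)$ and $\tau<1-F(c)$. By (4) and Lemma 10,
$$D'(c)>2H(c)\ge0.$$
Thus $D(C)>0$.

Suppose that $H(0)\neq0$. After a reflection, we may assume $H(0)<0$. Take a small $C>0$ and set $\tau:=1-F(C)$. As $C\to0$, the right side of (4) tends to $2H(0)$, uniformly for $c\in[0,C]$. Hence $D(C)<0$ for small $C$. ∎

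Corollary 4 follows because $\mathrm E[Z^+]=\mathrm E[Z^-]>0$ when the mean is zero.

## 5. Inequalities for convex functions of the loss

In this section, $X$ is symmetric. Put
$$\lambda:=\frac{1-4\tau}{2-4\tau},\qquad Q(u):=u^2-\tau(3-\lambda)u+\frac\tau2.$$
For $\kappa>1$, substitution of $\tau=1/(\kappa+1)$ gives
$$\kappa\ge\kappa_1\iff(1-2\tau)^2\ge\frac\tau2, \tag{5}$$
$$\kappa\ge\kappa_3\iff\tau(3-\lambda)^2\le2\iff Q\ge0\text{ on }\mathbb R. \tag{6}$$
Indeed, the middle condition of (6) reads $8\kappa^3-33\kappa^2+22\kappa-1\ge0$. This cubic has signs $-,+,-,-$ at $0,\frac12,1,3$. Thus $\kappa_3$ is its only root above $1$, and $\kappa_3>3$.

### 5.1. Sufficiency

We treat parts (1) and (3) of Theorem 2 together, using a parameter $\eta\in\{0,1\}$ that records whether the loss is centered. The following lemma is proved in Section 6.3.

**Lemma 11.** *Suppose that $\eta=0$ and $\kappa\ge\kappa_1$, or that $\eta=1$ and $\kappa\ge\kappa_3$. Let $0\le i\le\tau$, $0\le j\le1-\tau$, and $v:=i+j$. There are $i',j'\ge0$ with $i'+j'=v$ such that*
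$$R(x):=(1-\tau)\min\{x,i'\}+\tau\min\{x,j'\}$$
*satisfies*
$$R(x)\ge(1-\tau)\min\{x,i\}+\tau\min\{x,j\}\qquad(0\le x\le\tau), \tag{7}$$
$$R(x)\ge\tau j+\tau\min\{x,j,1-j\}+\eta v(x-\tau)\qquad(\tau\le x\le1/2). \tag{8}$$

*Proof of sufficiency in Theorem 2 (1) and (3).* Realize $X$ as a non-increasing function on $(0,1)$ with Lebesgue measure, and put
$$Y_0:=\ell(X)-\eta\, \mathrm E[\ell(X)],\qquad Y_1:=\ell(X-C)-\eta\, \mathrm E[\ell(X-C)].$$
It suffices to show that
$$\mathrm E[(Y_1-d)^+]\le \mathrm E[(Y_0-d)^+]\qquad(d\in\mathbb R). \tag{9}$$
Indeed, (9) implies $\mathrm E[\varphi(Y_1)]\le \mathrm E[\varphi(Y_0)]$ for all non-decreasing convex $\varphi$, and for all convex $\varphi$ when the means agree [7, Sections 3.A and 4.A].

Fix $d$. By (1), $X\ge C$ on $(0,\tau)$ and $X\le C$ on $(\tau,1)$. So $Y_1$ is non-increasing on the first interval and non-decreasing on the second. Up to a null set, therefore,
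$$\{Y_1>d\}=S:=(0,i)\cup(1-j,1),\qquad i\le\tau,\quad j\le1-\tau.$$
Take $i',j'$ from Lemma 11, and let $S':=(0,i')\cup(1-j',1)$. Both sets have measure $v$.

For $r>0$, put $x=x(r):=\mathrm P(X>r)\le1/2$ and $g_r:=\mathbf 1_{(0,x)}-\mathbf 1_{(1-x,1)}$. By symmetry, $g_r=\mathbf 1_{\{X>r\}}-\mathbf 1_{\{X<-r\}}$ almost everywhere. Hence
$$\ell(X)=\int_0^\infty\ell(g_r)\,dr,\qquad \ell(X-C)=\int_0^C\tau(1-g_r)\,dr+\int_C^\infty\ell(g_r)\,dr.$$
The integrands $\ell(g_r)$ and $\tau(1-g_r)$ have means $x$ and $\tau$, respectively. For every $r$,
$$\int_{S'}\{\ell(g_r)-\eta x\}\ge R(x)-\eta vx.$$

If $r\ge C$, then $x\le\tau$ by (1), and (7) gives
$$\int_S\{\ell(g_r)-\eta x\}=(1-\tau)\min\{x,i\}+\tau\min\{x,j\}-\eta vx\le R(x)-\eta vx.$$
If $r<C$, then $x\ge\tau$ by (1), and (8) gives
$$\int_S\{\tau(1-g_r)-\eta\tau\}=\tau j+\tau\min\{x,j,1-j\}-\eta v\tau\le R(x)-\eta vx.$$

Integrating over $r$, we obtain $\int_SY_1\le\int_{S'}Y_0$. Consequently,
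$$\mathrm E[(Y_1-d)^+]=\int_S(Y_1-d)\le\int_{S'}(Y_0-d)\le \mathrm E[(Y_0-d)^+].\qquad∎$$

### 5.2. Necessity

*Proof of necessity in Theorem 2 (1) and (3).* For $\tau<u<1/2$, let $X$ take each of the values $\pm1$ with probability $u$, and each of the values $\pm1/\kappa$ with probability $1/2-u$. The unique minimizer is $C=1$, and $\ell(X-1)=\tau(1-X)$. The uncorrected loss $\ell(X)$ takes the values $1-\tau$, $\tau$, $\tau/\kappa$ with probabilities $u$, $1/2$, $1/2-u$. Its mean is
$$M:=\mathrm E[X^+]=u+\frac{1/2-u}{\kappa}.$$

Let $1<\kappa<\kappa_1$ and $\varphi(y):=(y-\tau)^+$. Then
$$\mathrm E[\varphi(\ell(X))]-\mathrm E[\varphi(\ell(X-1))]=u(1-2\tau)-\tau M.$$
As $u\downarrow\tau$, this tends to $\{(1-2\tau)^2-\tau/2\}/\kappa$, which is negative by (5). So the inequality of part (1) fails.

For $1<\kappa<3$, the inequality of part (3) fails with $\varphi(y)=y^2$, by Section 4.2. Let $3\le\kappa<\kappa_3$. Then $0\le\lambda<1/2$, so $u:=\tau(3-\lambda)/2$ lies in $(\tau,1/2)$. This point minimizes $Q$, so $Q(u)<0$ by (6).

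Take $\varphi(y):=(\tau-M-y)^+$. The centered corrected loss is $-\tau X$. Retaining only the contribution of $X=1$ to its expectation, we get
$$\mathrm E[\varphi(\ell(X)-M)]-\mathrm E[\varphi(-\tau X)]\le\Big(\frac12-u\Big)\tau\Big(1-\frac1\kappa\Big)-u(2\tau-M)=\Big(1-\frac1\kappa\Big)Q(u)<0.\qquad∎$$

## 6. Auxiliary inequalities

### 6.1. An inequality for convex transformations

*Proof of Lemma 9.* In both cases $\psi(0)\le0$; in case (b) this is Jensen's inequality. Hence $\psi^+$ is convex and vanishes at $0$, so $\rho(w):=\psi^+(w)/w$ is non-decreasing for $w>0$. Also, $W=\psi^+(W_0)$, where $W_0=\min\{X_0^+,c_0\}$.

Multiplying $\psi$ by a positive constant leaves $D(c)/m^2$ unchanged. We may therefore assume $m=m_0$, that is, $\mathrm E[\psi^+(W_0)-W_0]=0$. This forces
$$\rho(0+)\le1\le\rho(c_0).$$
In particular, $c\ge c_0\ge m$.

For $x>c_0$, convexity gives $\psi(x)-c\ge\rho(c_0)(x-c_0)\ge x-c_0$. Thus $a(c)\ge a_0(c_0)$.

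Choose $w_*\in[0,c_0]$ such that $(w-w_*)(\psi^+(w)-w)\ge0$ on $[0,c_0]$. Since $\mathrm E[W-W_0]=0$,
$$\mathrm E[W^2]-\mathrm E[W_0^2]\ge2\mathrm E[W_0(W-W_0)]=2\mathrm E[(W_0-w_*)(W-W_0)]\ge0.$$

In case (a), convexity gives $\psi(x)/x\le\rho(0+)\le1$ for $x<0$, so $b(0)\le b_0(0)$. Each of the three terms of (2), taken with its sign, is therefore at least the corresponding term for $X_0$.

In case (b), $m=m_0\le c_0\mathrm P(X_0>0)\le(1-\tau)c_0$. Hence
$$(1-\tau)c-m\ge(1-\tau)c_0-m_0\ge0,$$
and each term of (3) is at least the corresponding term for $X_0$. ∎

### 6.2. An inequality for unimodal densities

*Proof of Lemma 10.* Let $f$ be the density. On $J$, put $\alpha:=a/(1-F)^2$, $\beta:=b/F^2$, and $\delta:=\alpha-\beta$. The function $\delta$ has the sign of $H$ and is locally absolutely continuous. Since $a'=-(1-F)$ and $b'=F$,
$$\delta'=\frac{2f\alpha-1}{1-F}+\frac{2f\beta-1}{F}\quad\text{almost everywhere}.$$

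To the right of the mode, $1-F(c+t)\ge(1-F(c)-f(c)t)^+$ for $t\ge0$. Integration in $t$ gives $2f\alpha\ge1$. Hence $\delta'\ge-2f\delta/F$, so $F^2\delta$ is non-decreasing there.

To the left of the mode, the reflected argument gives $2f\beta\ge1$. Hence $\delta'\ge2f\delta/(1-F)$, so $(1-F)^2\delta$ is non-decreasing there.

These two facts and the continuity of $\delta$ prove the lemma. ∎

### 6.3. Inequalities for piecewise linear functions

*Proof of Lemma 11.* Suppose first that $j\le i$, and take $(i',j')=(i,j)$. Then (7) is an equality. The left side of (8) minus the right side is at least
$$(1-\tau)i-\tau j-v(x-\tau)=i-vx\ge0.$$

From now on, let $j>i$. Since $1-\tau\ge\tau$, inequality (7) holds whenever
$$i'\ge\min\{j,\tau\},\qquad j'\ge i. \tag{10}$$
In each case below we choose $i',j'$ satisfying (10), and verify (8) for $\tau\le x\le1/2$.

*Case 1: $\eta=0$.* Here $\tau<1/3$. Take $i':=\min\{j,1-2\tau\}$ and $j':=v-i'$. Then (10) holds.

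If $j\le1-2\tau$, then $R(x)\ge(1-\tau)\min\{x,j\}$, so it suffices to show that $(1-2\tau)\min\{x,j\}\ge\tau j$. This follows from $(1-2\tau)x\ge j\tau$ and $1-2\tau\ge\tau$.

If $j>1-2\tau$, then $\min\{x,j'\}\ge j-1+2\tau$, because $j-1+2\tau\le\tau\le x$. Hence
$$R(x)-\tau j-\tau x\ge(1-\tau)\min\{x,1-2\tau\}-\tau(1-2\tau)-\tau x.$$
For $x\le1-2\tau$, the right side is $(1-2\tau)(x-\tau)\ge0$. Otherwise it is $(1-2\tau)^2-\tau x$, which is non-negative by (5).

*Case 2: $\eta=1$ and $j\le1/2$.* Here $\tau<1/4$. Take $(i',j')=(j,i)$, which satisfies (10). Using $\min\{x,j\}\ge2xj$ and $1\ge2x$, we find that the left side of (8) minus the right side is
$$(1-2\tau)\min\{x,j\}+2\tau i-vx\ge x(1-4\tau)(j-i)\ge0.$$

*Case 3: $\eta=1$ and $j>1/2$.* Put $u:=1-v\in[0,1/2)$, and take
$$i':=\frac12-\lambda u,\qquad j':=\frac12-(1-\lambda)u.$$
Since $0<\lambda<1/2$, we have $i'\ge j'$, $i'>1/4>\tau$, and $j'\ge v-1/2\ge i$. So (10) holds. The right side of (8) is
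$$vx+\tau(\min\{x,1-j\}-i)\le N(x):=(1-u)x+\tau\min\{x,u\}.$$
As $i'\ge j'$, the function $R$ is the minimum of
$$R_1(x):=x,\qquad R_2(x):=(1-\tau)x+\tau j',\qquad R_3:=(1-\tau)i'+\tau j'.$$
We check that each is at least $N(x)$.

- We have $R_1(x)-N(x)\ge u(x-\tau)\ge0$.
- By the definition of $\lambda$, $R_3=(1-u)/2+\tau u=N(1/2)\ge N(x)$.
- The function $R_2-N$ is affine on $[0,u]$ and on $[u,1/2]$. At $0$ it equals $\tau j'\ge0$. At $1/2$ it is at least $R_3-N(1/2)=0$. At $u$ it equals $Q(u)$, which is non-negative by (6).

This proves (8). ∎

## 7. Calculation of the variance of the loss

### 7.1. General errors

*Proof of Lemma 5.* Let $c\ge0$ and $T:=(X-c)^+$. Then
$$\ell(X)=(1-\tau)(W+T)+\tau X^-,\qquad \ell(X-c)=(1-\tau)T+\tau(c-W+X^-).$$
The difference of their variances is the covariance of their difference and their sum:
$$D(c)=\operatorname{Cov}\big(W,\ (1-2\tau)W+2(1-\tau)T+2\tau X^-\big).$$
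Since $WT=cT$ and $WX^-=0$, we obtain (2). If $\mathrm E[X]=0$, then $b(0)=m+a(c)$, which gives (3).

Now let $F$ be continuous. The derivative of $\mathrm E[\ell(X-c)^2]$ is $-2(1-\tau)^2a+2\tau^2b$. The mean $\mathrm E[\ell(X-c)]=(1-\tau)a+\tau b$ has derivative $F-(1-\tau)$. Combining these gives (4). ∎

### 7.2. Extremal errors

*Proof of Lemma 7.* Let $c=h_s(u)-h_s(p)$ with $0<u\le1$, so that $F_0(c)=u$ and $dc=u^{s-1}du$. For $B:=(c-X_0)^+$, integrating $F_0$ once and twice gives
$$\mathrm E[B]=\frac{u^{s+1}}{s+1},\qquad \mathrm E[B^2]=\frac{2u^{2s+1}}{(s+1)(2s+1)}.$$
We also have
$$\ell(X_0-c)=B+q(X_0-c),\qquad \operatorname{Cov}(B,X_0)=\Big(h_s(u)+\frac1{s+1}\Big)\mathrm E[B]-\mathrm E[B^2].$$
Therefore
$$\mathrm V[\ell(X_0-c)]=G_s(u,q)+q^2\mathrm V[X_0].$$
This proves $D_0(C_0)=\Delta(q)$. The formula also holds for $q=1$, where it gives $\Delta(1)=\mathrm V[X_0^+]>0$. Clearly $\Delta(p)=0$.

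*Convexity.* The function $G_s(p,q)$ is affine in $q$. Differentiating $G_s(q,q)$ twice yields
$$\Delta''(q)=\frac{2q^s}{s+1}\big\{-(s+2)h_s(q)-2sq^{s-1}(1-q)\big\}.$$
For $s\le0$, this is positive on $(p,1)$. For $0<s<1$ and $p<q<1$, we have $q>1/e$, so $q^{s-1}\le e^{1-s}\le1/s$. Also, $-h_s(q)=\int_q^1t^{s-1}dt\ge1-q$. The expression in braces is then at least $s(1-q)>0$.

Thus $\Delta$ is strictly convex on $[p,1]$. All remaining assertions will follow once we find $q\ge1-p$ with $\Delta(q)<0$.

*A negative value.* Using $a_0(c)=b_0(c)-(c-\mathrm E[X_0])$ in (4), we obtain
$$\Delta(q)=2\int_p^qK(u,q)u^{s-1}du,\qquad K(u,q):=\frac{(u+q-1)u^{s+1}}{s+1}-qu\{h_s(u)-h_s(p_s)\}.$$

If $p=1/2$, then $K(1/2,1/2)<0$, because $p_s<1/2$. So $\Delta(q)<0$ for $q$ slightly larger than $1/2$.

Let $p=p_s$ and $q=1-p$. We have $1/(s+1)=p^s$ and $h_s(u)-h_s(p)=(up)^s\int_p^ut^{-s-1}dt$. For $p<u\le q$, the midpoint of $[p,u]$ is at most $1/2$. Since $t^{-s-1}$ is convex and decreasing,
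$$K(u,q)=u^{s+1}p^s\Big\{u-p-q\int_p^ut^{-s-1}dt\Big\}\le u^{s+1}p^s(u-p)\big(1-2^{s+1}q\big).$$
It therefore suffices to prove that $p_s+2^{-s-1}<1$.

For $s\ge0$, this follows from $p_s<1/2$. For $s=-r$ with $0<r<1/2$, we have $\log p_s=r^{-1}\log(1-r)\le-1-r/2$. Hence
$$p_s+2^{-s-1}\le e^{-1-r/2}+2^{r-1}.$$
The right side is convex in $r$. Its values at $r=0$ and $r=1/2$ are $e^{-1}+1/2<1$ and $e^{-5/4}+2^{-1/2}<0.287+0.708<1$. Thus $\Delta(1-p)<0$. ∎
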